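# Do selfish birds form an echelon when they may randomize their positions?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mixed strategies in the selfish formation game of Shi and Hendrickx, in which $n$ followers keep fixed lanes and choose their longitudinal positions. A mixed Nash equilibrium exists for every $n$ if the inter-agent benefit is continuous, nonnegative, vanishes at infinity, and rewards dropping back toward a neighbor's wake. For nearest-neighbor interactions and a single-peaked benefit that is positive behind an agent and zero ahead of it, every equilibrium is an echelon in which only adjacent agents can trade places, and the mean spacing diverges with $n$. If, moreover, the benefit peaks immediately behind an agent and decays smoothly, there is exactly one equilibrium. For exponential decay its length is asymptotic to $n\ln n$ decay lengths, and it collects a fraction asymptotic to $1/(2\ln n)$ of the optimal benefit.

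We apply these results to the fixed-wing wake with 2-hop interactions, setting its negative far tail (beyond 7000 wingspans) to zero. An equilibrium always exists. However, every equilibrium gives probability at most $\min\{3/4,\,2(3/4)^{n-1}\}$ to the formations whose gaps all lie in the observed range.

## I. Introduction

Migrating birds often fly in a diagonal line, where each is lifted by the wake of the one ahead [1], [2]. Their lateral spacing is nearly constant, while their longitudinal spacing varies [1], and pairs of ibises frequently exchange places [3].

Shi and Hendrickx [4] modeled this as a game in which each bird picks a longitudinal position to maximize its own wake benefit. They gave conditions that exclude a Nash equilibrium with realistic gaps, and checked them numerically for the fixed-wing wake. The numerical study [5] also considers empathetic birds and non-aerodynamic objectives. Line formations have been obtained from adaptive or constrained controllers with modified wakes [6], [7], and a flapping leader–follower pair is analyzed in [8].

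The equilibria considered in [4], [5] are pure. Yet two neighboring birds each prefer to be behind the other, and such conflicts are normally resolved by randomization. We therefore ask whether the game has a *mixed* equilibrium, and whether that equilibrium is an echelon. To our knowledge, neither question has been considered.

Our contribution has three parts.

- We prove existence for any number of agents and any number of hops, for a class of benefits that contains the positive part of the fixed-wing benefit (Theorem 1).
- For nearest-neighbor interactions and a single-peaked benefit, we show that the echelon order emerges without being imposed (Theorem 2). If the benefit also acts upstream, this is proved for equilibria below an explicit length. If it instead jumps from zero to its peak and then decays smoothly, we construct the unique equilibrium (Theorem 3), with exact asymptotics for exponential decay (Theorem 4).
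- For the fixed-wing parameters of [4], we show that mixed equilibria do not reproduce the observed spacing (Propositions 1 and 2).

The question is close to games of timing [9], [10] and all-pay contests [11]–[13]. From these we borrow the standard arguments that exclude atoms and holes, and the idea of building an equilibrium from indifference conditions on overlapping intervals [12], [13]. A waiting game on a network, with observed moves, is studied in [14]. In our game the moves are simultaneous and the payoffs depend only on relative positions. Since nothing charges a group for retreating together, the usual existence theorem for compact games [15] does not apply directly.

Section II states the problem. Section III treats existence and Section IV the shape of the equilibria. Section V turns to the fixed-wing wake, and Section VI concludes. The Appendix contains the wake estimates.

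## II. Preliminaries

### A. Notations

We write $[z]_+=\max\{z,0\}$, $*$ for convolution, $\delta_0$ for the unit mass at $0$, and $\operatorname{supp}\mu$ for the closed support of a measure $\mu$. The relation $A\sim B$ means $A/B\to1$.

### B. Agents, benefits and mixed equilibria

As in [4], there are a leader $0$ and followers $1,\dots,n$, with $n\ge2$. Agent $i$ is at $(x_i,-i\beta)$, where $\beta>0$ is fixed. We use the *lag* $t_i=-x_i\in\mathbb R$, with $t_0=0$.

Let $f(x,y)$ be the inter-agent benefit, which is even in $y$, and put $g_m(t)=f(-t,m\beta)$. Agent $i$ interacts with $\mathcal N_i=\{j:1\le|i-j|\le k\}$ and receives $\sum_{j\in\mathcal N_i}g_{|i-j|}(t_i-t_j)$. The game of [4] has $k=2$.

Each follower now draws its lag independently from a probability measure $\mu_i$ on $\mathbb R$, and $\mu_0=\delta_0$. The expected benefit of lag $t$ to follower $i$ is

$$U_i(t)=\sum_{j\in\mathcal N_i}\int g_{|i-j|}(t-u)\,\mu_j(du).\tag{1}$$

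The profile is a *mixed Nash equilibrium* (MNE) if no follower can raise its expected benefit $v_i$ by changing its measure. For continuous benefits, this means that for $i=1,\dots,n$,

$$U_i\le v_i\ \text{ on }\mathbb R,\qquad U_i=v_i\ \text{ on }\operatorname{supp}\mu_i.\tag{2}$$

We denote the front and rear ends of the supports by $s_i=\inf\operatorname{supp}\mu_i$ and $\bar s_i=\sup\operatorname{supp}\mu_i$. The *length* of the formation is $\Lambda=\max_i\bar s_i$.

### C. Problem formulation

*Problem 1.* With no constraint on the order or the spacing of the agents, does an MNE exist? If so, is it an echelon, how long is it, and how much benefit does it yield?

For existence we need only the following.

**Assumption 1.** Each $g_m$ is continuous, nonnegative and vanishes at $\pm\infty$, and $g_1\not\equiv0$. There is $\sigma>0$ such that $g_m(t+\sigma)>g_m(t)$ whenever $t\le\sigma$ and $g_m(t)>0$.

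## III. Existence of the MNE

The difficulty is that followers who keep slipping behind one another might escape from the leader. An escaped group, however, would have a frontmost position, and no member would be willing to occupy it. The next lemma expresses this.

**Lemma 1.** *Let Assumption 1 hold, and let $U$ be a sum of the form (1) with finite measures supported in $[s,\infty)$. If $t\le s+\sigma$, then $U(t+\sigma)\ge U(t)$, strictly if $U(t)>0$.*

*Proof.* Every argument $t-u$ is at most $\sigma$. Hence no integrand decreases under the shift, and every positive one increases. ∎

**Theorem 1.** *Under Assumption 1, an MNE exists for all $n$ and $k$. In every MNE, each follower has $v_i>0$, a compact support, and*

$$s_i>\sigma+\min\{s_j:\ j\in\mathcal N_i,\ j<i\}.\tag{3}$$

*In particular, the formation is swept back: $s_i>\lceil i/k\rceil\sigma$.*

*Proof.* Consider any MNE. Then $v_i\ge\sup(g_1*\mu_{i-1})>0$. Since $U_i$ vanishes at infinity, (2) makes the support compact. By Lemma 1, each follower $i$ has a neighbor $j$ with $s_j<s_i-\sigma$. Repeating this step gives a chain that must end at the leader. Its first member with label below $i$ belongs to $\mathcal N_i$, which proves (3). We prove existence in three steps.

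*Step 1: a penalized game.* Let $C=2\sum_m\sup g_m$. For $\lambda>0$, charge each follower $\lambda t_i$ and restrict its lag to $[0,C/\lambda]$. A game with finitely many players, compact metric strategy sets and continuous payoffs has a mixed equilibrium [15]. Call it $\mu^\lambda$. Lags above $C/\lambda$ are worse than lag $0$, so

$$\text{each point of }\operatorname{supp}\mu_i^\lambda\text{ maximizes }U_i^\lambda(t)-\lambda t\text{ over }t\ge0.\tag{4}$$

Let $\lambda\to0$ along a sequence. We pass to subsequences without further mention.

*Step 2: no mass escapes.* We use a translation argument of concentration-compactness type [16]. Suppose that $i$ is the smallest label for which $(\mu_i^\lambda)$ is not tight. Then a fixed amount of the mass of $\mu_i^\lambda$ moves to $+\infty$, while $\mu_{i-1}^\lambda$ converges weakly to a probability measure. The latter fact gives $t^*\ge0$ and $c>0$ with $U_i^\lambda(t^*)\ge2c$ for small $\lambda$. By (4), $U_i^\lambda\ge c$ on $\operatorname{supp}\mu_i^\lambda$ for small $\lambda$.

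Choose $D$ with $2\sum_m\sup_{|t|>D}g_m(t)\le c/2$. Every point of $\operatorname{supp}\mu_i^\lambda$ then has neighbor mass at least $c/(2C)$ within distance $D$. The total neighbor mass is at most $2k$, so this support is covered by at most $4kC/c$ intervals of radius $2D$. Hence there are $\tau_\lambda\to\infty$ such that $\mu_i^\lambda([\tau_\lambda-2D,\tau_\lambda+2D])$ stays bounded away from zero.

Translate all the measures by $-\tau_\lambda$ and take vague limits $\nu_j$. Then $\nu_0=0$ and $\nu_i\ne0$. The functions $U_j^\lambda(\tau_\lambda+\cdot)$ are equicontinuous, and they converge locally uniformly to the functions $V_j$ obtained from $\nu$ by (1). Each point of $\operatorname{supp}\nu_j$ is a limit of translated support points, so by (4) it maximizes $V_j$ on $\mathbb R$. Also $V_i\ge c$ on $\operatorname{supp}\nu_i$.

Thus $J=\{j:\nu_j\neq0,\ V_j\not\equiv0\}$ contains $i$, and $\operatorname{supp}\nu_j$ is compact for $j\in J$. If $j\in J$ and $\nu_l$ contributes to $V_j$, then $\nu_j$ contributes to $V_l$, so $l\in J$. Take $j\in J$ with the smallest value $s$ of $\min\operatorname{supp}\nu_j$. Lemma 1 gives $V_j(s+\sigma)>V_j(s)$, a contradiction.

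*Step 3: the limit.* By Step 2, every $\mu_i^\lambda$ converges weakly to a probability measure $\mu_i$. By (4), $\int U_i^\lambda d\mu_i^\lambda\ge U_i^\lambda(t)-\lambda t$ for $t\ge0$. In the limit, $\int U_i\,d\mu_i\ge U_i(t)$ for $t\ge0$. Repeated use of Lemma 1 extends this to $t<0$. ∎

## IV. Shape of the MNE for nearest-neighbor interactions

In this section $k=1$ and $g=g_1$.

**Assumption 2.** The benefit $g$ is nonnegative, vanishes at $\pm\infty$, and is of one of two types.

(a) *Rounded.* It is continuous and peaks at some $\alpha>0$. It is strictly decreasing on $[\alpha,\infty)$. On $(-\infty,\alpha]$ it is nondecreasing, and strictly increasing where positive. We set $\theta=g(-\alpha)$.

(b) *Sharp.* It is zero for $t<0$, and continuously differentiable on $[0,\infty)$ with $g'<0$. When two neighbors have equal lags, the higher label receives $g(0)$ and the other receives $0$. We set $\alpha=\theta=0$.

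Type (a) corresponds to Assumption 2(a) of [4], and it satisfies our Assumption 1 with $\sigma=\alpha/2$. The number $\theta$ measures upstream influence. Type (b) idealizes a wake that builds up much faster than it decays.

Put $w_j=g*\mu_j$ and $w_{n+1}=0$, so that $U_i=w_{i-1}+w_{i+1}$. For a sharp benefit, the true payoff at $t$ is $U_i(t)-g(0)\mu_{i+1}(\{t\})$, with no correction for $i=n$. The function $U_i$ is right-continuous and jumps only upward. Hence a profile is an MNE exactly when (2) holds and no two neighboring followers share an atom.

### A. Three agents case

Take $n=2$ and the sharp benefit $g(t)=e^{-t}$, $t\ge0$. Let agent 2 be uniform on $[0,1]$. Let agent 1 choose lag $0$ with probability $1/2$, and be uniform on $[0,1]$ otherwise.

On $[0,1]$ we get $w_1=1/2$ and $w_2=1-e^{-t}$. So $U_1=1$ and $U_2=1/2$ there, and both are smaller elsewhere. This is an MNE, and the followers trade places with probability $1/4$. Agent 2 has to spread out in order to remove agent 1's gain from dropping behind it.

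### B. General case

Agents $i$ and $i+2$ both use the wake of agent $i+1$, but agent $i$ also uses the fading wake of agent $i-1$. It therefore has more reason to stay forward, which orders the flock. It can also take the frontmost position of agent $i+2$ and collect that extra wake. So, up to the upstream term $\theta$, payoffs fall along the line. They cannot fall below zero, and this forces the gaps to grow.

**Theorem 2.** *Under Assumption 2, every MNE has compact supports and satisfies $s_i\ge s_{i-1}+\alpha$. Suppose also that $g(\Lambda)\ge\theta$, which is automatic if $\theta=0$. Then for $1\le i\le n-2$,*

$$\bar s_i\le s_{i+2},\qquad v_{i+2}\le v_i-g(s_{i+2}-s_{i-1})+\theta.\tag{5}$$

*Thus only adjacent agents can trade places. Moreover, for $3\le j\le n$,*

$$\sum_{i=1}^{j-2}g(s_{i+2}-s_{i-1})\le2g(\alpha)+j\theta.\tag{6}$$

*If $\theta=0$, then $s_n/n\to\infty$ as $n\to\infty$, uniformly over all MNEs.*

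*Proof.* As in Theorem 1, $v_i>0$ and the supports are compact. We show by backward induction on $i$ that

$$s_i\ge s_{i-1}+\alpha\quad(i\ge1),\qquad w_i(s_{i-1})\le\theta\quad(i\ge2).\tag{7}$$

In the rounded case, suppose $s_i<s_{i-1}+\alpha$. If $i<n$, we already know $s_{i+1}\ge s_i+\alpha$. So all arguments of $g$ in $U_i(s_i)$ are at most $\alpha-\delta$ for some $\delta>0$. Then $U_i(s_i+\delta)>U_i(s_i)$, contradicting (2). The second inequality in (7) follows from the first.

In the sharp case, $w_{i+1}(s_i)=0$ gives $w_{i-1}(s_i)=v_i>0$. So either $s_{i-1}<s_i$, or $s_{i-1}=s_i$ is an atom of $\mu_{i-1}$. For $i\ge2$, such an atom is not an atom of $\mu_i$. In both cases $w_i(s_{i-1})=0$.

This proves (7). Evaluating $U_i$ at $s_i$ now gives $v_i\le g(\alpha)+\theta$.

We prove (5) by forward induction. Assume $\bar s_{i-1}\le s_{i+1}$, which holds for $i=1$, and let $\tau=s_{i+2}$. Since $\tau\ge\bar s_{i-1}+\alpha$, the function $w_{i-1}$ is strictly decreasing on $[\tau,\infty)$.

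For $\tau<t\le\Lambda$ we also have $w_{i+3}(t)\ge w_{i+3}(\tau)$. This is clear if $\theta=0$ or $i+3>n$, because then $w_{i+3}(\tau)=0$. Otherwise, each $u\in\operatorname{supp}\mu_{i+3}$ satisfies $\tau-u\le-\alpha$ and $\tau-u<t-u\le\Lambda$, so

$$g(t-u)\ge\min\{g(\tau-u),g(\Lambda)\}=g(\tau-u).$$

Now use the identity

$$U_i=U_{i+2}+w_{i-1}-w_{i+3}.$$

Since $U_{i+2}$ is maximal at $\tau$, we get $U_i(t)<U_i(\tau)\le v_i$ for $\tau<t\le\Lambda$. Hence $\bar s_i\le\tau$. At $\tau$, the identity and (7) give $v_i\ge v_{i+2}+g(\tau-s_{i-1})-\theta$. This proves (5), and summing gives (6).

Finally, let $\theta=0$ and $L>\alpha$. By (6), at most $2g(\alpha)/g(L)$ of the $n-2$ numbers $s_{i+2}-s_{i-1}$ are at most $L$. The sum of all these numbers is at most $3s_n$. Hence $\liminf s_n/n\ge L/3$, and $L$ is arbitrary. ∎

### C. Uniqueness for a sharp benefit

For a sharp benefit, the order found above determines the equilibrium. Each agent first keeps its front neighbor indifferent and then its back neighbor.

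**Theorem 3.** *For every sharp benefit and every $n\ge2$, there is exactly one MNE. With $s_{n+1}:=\Lambda$, it satisfies $0=s_1=s_2<s_3<\dots<s_{n+1}$ and*

$$\operatorname{supp}\mu_i=[s_i,s_{i+2}]\quad(1\le i<n),\qquad\operatorname{supp}\mu_n=[s_n,s_{n+1}].$$

*The only atom of a follower is that of $\mu_1$ at $0$. Moreover, $v_i\to0$ as $i\to\infty$, uniformly in $n\ge i$. Hence the total benefit is $o(n)$, whereas the cooperative optimum is $ng(0)$.*

*Proof.* Normalize $g(0)=1$.

*Step 1: the supports.* In any MNE the following holds.

(∗) If $t>0$ lies in $\operatorname{supp}\mu_j$, then the neighbors of $j$ have mass in $(t-\delta,t]$ for every $\delta>0$.

Otherwise $U_j$ would be strictly decreasing on that interval, contradicting (2).

Suppose $\mu_j$ has an atom at $t>0$. For each neighboring follower $l$, the function $U_l$ jumps up at $t$, so $\mu_l$ has no mass just before $t$. It has no atom at $t$ either, which contradicts (∗). By (7), no follower $j\ge2$ has an atom at $0$.

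A hole in the union of the supports would, by (∗), force an atom at its right end. So this union is $[0,\Lambda]$. Only agent 1 can be present in $(0,s_2)$, so (∗) gives $s_2=0$. For $1\le i<n$, Theorem 2 allows only agents $i$ and $i+1$ in $(s_{i+1},s_{i+2})$. By (∗), both supports contain this interval.

These intervals are nonempty. For $i\le n-2$, this holds because $w_{i+1}(s_{i+2})=v_{i+2}>0$ and $\mu_{i+1}$ has no atom. For $i=n-1$, it holds because $\mu_n$ has no atom.

Now (2) gives $v_1=1$, $v_2=c:=\mu_1(\{0\})\in(0,1)$, and

$$\begin{aligned}w_i&=v_{i-1}-w_{i-2}&&\text{on }[s_i,s_{i+1}],&&2\le i\le n,\\ w_i&=v_{i+1}&&\text{on }[s_{i+1},s_{i+2}],&&1\le i<n.\end{aligned}\tag{8}$$

*Step 2: reduction to one parameter.* The function $K=-g'$ is a positive continuous probability density on $[0,\infty)$. If $M_i$ is the distribution function of $\mu_i$, then $w_i=M_i-K*M_i$.

Among locally bounded functions vanishing for $t<0$, the equation $N=\varphi+K*N$ has the unique solution $\mathcal R\varphi=\sum_{l\ge0}K^{*l}*\varphi$. The operator $\mathcal R$ is causal and preserves order. If $\varphi\not\equiv0$ is nondecreasing, then $\mathcal R\varphi$ is strictly increasing once positive. It tends to infinity, since a finite limit would satisfy $N(\infty)=\varphi(\infty)+N(\infty)$.

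Given any $c\in(0,1)$, start from

$$M_0=\varphi_0=\mathbf 1_{[0,\infty)},\qquad\varphi_1=c\varphi_0,\qquad v_1=1,\qquad s_1=s_2=0.$$

For $i=1,2,\dots$, put

$$N_i=\mathcal R\varphi_i,\qquad M_i=\min\{N_i,1\},\qquad v_{i+1}=\varphi_i(\infty),\qquad p_i=N_i(s_{i+1}).$$

Stop if $p_i\ge1$. Otherwise define $s_{i+2}>s_{i+1}$ by $N_i(s_{i+2})=1$, and set

$$\varphi_{i+1}(t)=\big[v_i-1+(K*M_{i-1})(\min\{t,s_{i+2}\})\big]_+.\tag{9}$$

The expression in brackets vanishes at $t=s_{i+1}$. So $\varphi_{i+1}$ is continuous, zero up to $s_{i+1}$, strictly increasing on $[s_{i+1},s_{i+2}]$, and constant afterwards.

By (8) and induction, an MNE has $w_i=\varphi_i$ up to $\bar s_i$. Its distribution functions are therefore the $M_i$ just constructed, and

$$p_1,\dots,p_{n-1}<1,\qquad p_n=1.\tag{10}$$

Conversely, suppose (10) holds. Each constructed $w_i$ equals $\varphi_i$ until $M_i$ reaches $1$, and decreases afterwards. For $t\le s_{i+1}$ we have $U_i=\varphi_{i-1}\le v_i$, with equality on $[s_i,s_{i+1}]$. For $i<n$, (9) gives $U_i=v_i$ on $[s_{i+1},s_{i+2}]$. Beyond the support of $\mu_i$, both $w_{i-1}$ and $w_{i+1}$ are nonincreasing. Hence the profile is an MNE. It remains to show that exactly one $c$ satisfies (10).

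*Step 3: monotonicity.* Let $\mathcal C_i=\{c\in(0,1):p_1,\dots,p_i<1\}$. All constructed quantities depend continuously on $c$ where they are defined. Say that $c$ moves *in direction $i$* if it increases for odd $i$, or decreases for even $i$. We claim that under such a move, $\varphi_i$ does not decrease, $p_i$ strictly increases, and $s_{i+2}$ strictly decreases.

For $i=1$ this follows from $N_1=c\mathcal R\varphi_0$. Assume it up to $i$, and move in direction $i+1$. Then $\varphi_{i-1}$, $v_i$ and $M_{i-1}$ do not decrease, while $s_{i+2}$ strictly increases. By (9), $\varphi_{i+1}$ does not decrease, and it strictly increases beyond the old value of $s_{i+2}$. The same is true of $N_{i+1}$. So $p_{i+1}$ strictly increases and $s_{i+3}$ strictly decreases, as claimed.

*Step 4: the range.* Suppose that $\mathcal C_i$ is an open interval which $p_i$ maps onto $(0,1)$. This holds for $i=1$, where $p_1=c$. We show that $p_{i+1}$ maps $\mathcal C_i$ onto $(0,\infty)$. Fix $c^0\in\mathcal C_i$, mark its quantities by a superscript $0$, and move $c$ away from $c^0$.

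As $p_i\downarrow0$, we have $\varphi_i\le v_{i+1}\le p_i$, so $N_i\le p_i\mathcal R\varphi_0$ and $s_{i+2}\to\infty$. By Step 3, $p_{i+1}\ge N_{i+1}^0(s_{i+2})\to\infty$.

As $p_i\uparrow1$, Step 3 gives $s_{i+2}\le B:=s_{i+2}^0$. On $(s_{i+1},s_{i+2})$ we have

$$N_i'(t)=\int_{[0,t]}K(t-u)\,dN_i(u)\ge p_i\min_{[0,B]}K.$$

Since $N_i$ rises by $1-p_i$ on this interval, $s_{i+2}-s_{i+1}\to0$. By (9), $\varphi_{i+1}\le(s_{i+2}-s_{i+1})\max_{[0,B]}K$. Hence $p_{i+1}\to0$.

So $p_{i+1}$ is a continuous monotone bijection from $\mathcal C_i$ onto $(0,\infty)$, and the hypothesis passes to $\mathcal C_{i+1}$. Taking $i=n-1$ gives exactly one solution of (10).

*Step 5: the payoffs.* By (6), the longest interval $[s_{j+1},s_{j+2}]$ with $j+2\le i$ has a length $L$ that tends to infinity with $i$, uniformly in $n$. Integrating $U_j=v_j$ and $U_{j+1}=v_{j+1}$ over it, and using (5), gives

$$v_i\le\max\{v_j,v_{j+1}\}\le\frac2L\int_0^Lg\longrightarrow0.$$

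Each neighboring pair yields at most $g(0)$ in total, with equality when all lags are zero. So the optimum is $ng(0)$. ∎

### D. Length and efficiency for exponential decay

For exponential decay the equilibrium densities are piecewise constant. This lets us find the exact rates in Theorems 2 and 3.

**Theorem 4.** *For the sharp benefit $g(t)=e^{-t}$, $t\ge0$, the unique MNE satisfies*

$$\Lambda\sim n\ln n,\qquad\sum_{i=1}^nv_i\sim\frac n{2\ln n}\qquad(n\to\infty).$$

*Moreover, $v_j\sim1/(2\ln j)$ when $j$ and $n-j$ both tend to infinity.*

*Proof.* Here $\mathcal R\varphi(t)=\varphi(t)+\int_0^t\varphi$. By (9), $\varphi_i(t)=v_{i-1}(1-e^{-(t-s_i)})$ on $[s_i,s_{i+1}]$ for $i\ge2$. So $\mu_i$ has density $v_{i-1}$ there. For $i<n$, it has density $v_{i+1}$ on $[s_{i+1},s_{i+2}]$.

For $1\le i<n$, put $L_i=s_{i+2}-s_{i+1}$ and $Q_i=v_iv_{i+1}L_i$. Put also $Q_0=c$ and $Q_n=0$. The formula for $\varphi_{i+1}$ and the unit mass of $\mu_i$ give

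$$v_{i+2}=v_i(1-e^{-L_i})\quad(1\le i<n),\qquad Q_{i-1}+Q_i=v_i\quad(1\le i\le n).\tag{11}$$

We record three consequences. First, $L_1=p_2\le1$, so $c=1/(1+L_1)\ge1/2$. Second, $v_l\le v_{l-1}+v_{l+1}\le2v_{l-1}$ for $2\le l\le n$. Third, $v_{l-2}L_{l-2}+v_lL_{l-1}=1$ gives

$$1/v_{l-2}\le L_{l-2}+L_{l-1}\le1/v_l\qquad(3\le l\le n).\tag{12}$$

*Upper bound on $v_j$.* Take $3\le l\le j$ with $l\equiv j\pmod2$. By (12), some $i\in\{l-2,l-1\}$ has $L_i\le1/(2v_j)$, and this $i$ has $v_i\ge v_j/2$. Since $\sum_iv_ie^{-L_i}=\sum_i(v_i-v_{i+2})\le2$, we get

$$\lfloor(j-1)/2\rfloor\,v_j\,e^{-1/(2v_j)}\le4.$$

Hence $v_j\le(1+o(1))/(2\ln j)$, uniformly in $n\ge j$.

*Lower bound on $v_j$.* Odd and even agents need not behave alike, so we follow the quantity

$$\Phi_j=\max\{Q_j,Q_{j+1}\}+\min\{Q_{j-1},Q_j\},\qquad1\le j<n.$$

By (11) it lies between $v_j$ and $v_{j+1}$. Let $\Psi(z)=z(1-e^{-1/(2z)})$, which is increasing and less than $z$. For $j\le n-2$ there are two cases.

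- If $Q_j<Q_{j+1}$, then $\Phi_j\le Q_j+Q_{j+1}\le\Phi_{j+1}$.
- If $Q_j\ge Q_{j+1}$, then $v_{j+1}\le2Q_j$, so $L_j\ge1/(2v_j)$. In this case $\Phi_j\le v_j$ and $\Phi_{j+1}\ge v_{j+2}\ge\Psi(v_j)$.

In both cases $\Phi_{j+1}\ge\Psi(\Phi_j)$. Hence $\Phi_j\ge z_j$, where $z_1=1/2$ and $z_{j+1}=\Psi(z_j)$.

The numbers $y_j=1/(2z_j)$ obey $y_{j+1}=y_j/(1-e^{-y_j})$. They tend to infinity, and the increments of $e^{y_j}/y_j$ tend to $1$. Thus $z_j\sim1/(2\ln j)$.

To pass from $\Phi_j$ to $v_j$, fix $m$ with $j+2m-1\le n$. Sum $v_l-v_{l+1}=Q_{l-1}-Q_{l+1}$ over $l=j,j+2,\dots,j+2m-2$. Since payoffs decrease within each parity,

$$m(v_j-v_{j+2m-1})\ge-Q_{j+2m-1}\ge-v_{j+2m-1}.$$

Together with $v_j\ge v_{j+2m-2}$, this gives $v_j\ge(1-1/m)z_{j+2m-2}$. As $m$ is arbitrary, the statements on $v_j$ and on the total benefit follow.

*Length.* The left inequality in (12) and the upper bound on $v_j$ give $\Lambda\ge(1-o(1))n\ln n$. For the reverse bound, note that $Q_n=0$ implies $v_{n-1}\ge\Phi_{n-1}\ge z_{n-1}$ and $L_{n-1}=1/v_{n-1}$. Sum the right inequality in (12) over $l\equiv n-1\pmod 2$, and use $L_1\le1$. This gives $\Lambda\le1+n/(2z_{n-1})\sim n\ln n$. ∎

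## V. An application to the fixed-wing wake

We use the wake and the parameters of [4, Sec. V], with the half wingspan as the unit of length:

$$a=\pi/4,\quad\beta=1+a,\quad r_0=0.04,\quad R=r_0^2+\varepsilon|x|,\quad\varepsilon=1.05\times10^{-4}.$$

Define

$$\Pi(x,\eta)=\frac{x\sqrt{x^2+\eta^2+r_0^2}}{x^2+r_0^2}-\ln\Big(\sqrt{x^2+\eta^2+R}+x\Big).$$

The upwash in [4] is a constant multiple of $\Pi_\eta(x,y+a)-\Pi_\eta(x,y-a)$, and the benefit is its average over the wing. Up to a common positive factor, $f(x,m\beta)$ therefore equals

$$F_m(x)=\langle\Pi_{\eta\eta}(x,\cdot)\rangle_m,\qquad\text{where }\ \langle\psi\rangle_m=\int_{-1}^1\!\int_{-a}^a\psi(m\beta+u+u')\,du\,du'.$$

We have $\Pi(x,\eta)+\Pi(-x,\eta)=-\ln(\eta^2+R)$. This gives a version of Munk's stagger theorem [17] with diffusion:

$$F_m(x)+F_m(-x)=T_m(|x|):=\Big\langle\frac{2(\eta^2-R)}{(\eta^2+R)^2}\Big\rangle_m.\tag{13}$$

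In particular,

$$T_1=\ln\frac{(4a^2+R)(4+R)}{R(4\beta^2+R)}=\ln\Big(1+\frac{8a(2a-R)}{R(4\beta^2+R)}\Big).\tag{14}$$

Very far behind a bird, where [4] does not claim that the model is valid, the benefit becomes negative. We take $g_m(t)=[F_m(-t)]_+$.

**Lemma 2.** *The functions $g_1,g_2$ satisfy Assumption 1 with $\sigma=1$. Moreover:*

*(i) $g_m(t)=F_m(-t)$ for $t\le14000$, that is, up to 7000 wingspans;*

*(ii) $0<F_m(x)\le1.6/x^2$ for $x\ge1$;*

*(iii) $g_1$ is strictly increasing on $[2,3]$, and $g_1\ge5.3$ on $[2,18]$;*

*(iv) $g_1(t)+g_1(-t)\le6.19$ and $g_2(t)+g_2(-t)\le0.57$ for all $t$.*

The Appendix proves this lemma.

### A. The 2-hop game

Observed longitudinal gaps are at most four wingspans [4], or $8$ in our units. If both neighbors of a bird were reliably that close, it could nearly double its benefit by moving behind them.

**Proposition 1.** *For $k=2$, the benefits $g_1,g_2$ above and every $n\ge2$, an MNE exists. In every MNE, the probability $P$ that $|t_i-t_{i-1}|\le8$ for all $i$ satisfies*

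$$P\le\min\{3/4,\ 2(3/4)^{n-1}\}.$$

*Proof.* Existence follows from Theorem 1 and Lemma 2.

For $1\le i<n$, let $A_i$ be the event that both gaps adjacent to agent $i$ are at most $8$ in absolute value. With $I_t=[t-8,t+8]$, its probability is

$$q_i=\int\mu_{i-1}(I_t)\,\mu_{i+1}(I_t)\,\mu_i(dt).$$

Choose $t$ at which the integrand is at least $q_i$. By Lemma 2(iii),

$$v_i\ge U_i(t+10)\ge5.3\big(\mu_{i-1}(I_t)+\mu_{i+1}(I_t)\big)\ge10.6\sqrt{q_i}.$$

In the same way, $v_n\ge5.3P$. There are $n$ pairs at one hop and $n-1$ pairs at two hops, so Lemma 2(iv) gives

$$10.6\sum_{i=1}^{n-1}\sqrt{q_i}+5.3P\le6.76(n-1)+6.19.\tag{15}$$

Since $q_i\ge P$, a value $P>3/4$ would make the left side exceed $9.17(n-1)+3.97$. This contradicts (15).

The events $A_i$ within one residue class of $i$ modulo $3$ are independent, so $P^3\le\prod_iq_i$. By (15) and the inequality of arithmetic and geometric means,

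$$P^3\le\Big[0.638\Big(1+\frac{0.92}{n-1}\Big)\Big]^{2(n-1)}\le e^{1.84}\,0.638^{2(n-1)}\le8\,(3/4)^{3(n-1)}.\qquad∎$$

### B. The nearest-neighbor game

For $k=1$, Theorem 2 shows how large the stretching is.

**Proposition 2.** *Let $k=1$ and $n\ge12$. Let $g$ satisfy Assumption 2, with $g\le6.19$, $\theta\le0.18$, and $g\ge T_1-0.02$ on $[3\alpha,10^4]$. Then every MNE has $\Lambda>6000$, that is, more than 3000 wingspans.*

*Proof.* We may assume $\Lambda\le10^4$. On $[0,10^4]$, $T_1$ is decreasing by (14). It is also convex there, because $2R\le4a^2+R\le4+R$ and

$$\partial_R^2T_1=R^{-2}+(4\beta^2+R)^{-2}-(4a^2+R)^{-2}-(4+R)^{-2}>0.$$

Since $T_1(10^4)>0.2$, we have $g(\Lambda)\ge\theta$, so (6) applies with $j=12$. Its ten arguments lie in $[3\alpha,10^4]$ and sum to at most $3s_{12}$. Jensen's inequality gives

$$T_1(0.3\,s_{12})\le0.02+\frac{12.38+2.16}{10}=1.474.$$

As $T_1(1800)>1.5$, it follows that $s_{12}>6000$. ∎

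**Remark 1.** The hypotheses hold for any sharp benefit equal to $T_1$ on $[0,10^4]$. By (13) and Lemma 2(ii), this is the fixed-wing benefit with its near-field term $F_1(|t|)$ removed. They also hold for any rounded benefit $g\le6.19$ that equals $g_1$ for $2\le|t|\le10^4$, since Lemma 2 then gives $\alpha\ge3$ and $\theta\le1.6/9$. That $g_1$ has a single peak is observed numerically in [4], and we do not prove it here. For the geese of [4], 3000 wingspans is 4.5 km.

## VI. Conclusion

Under Assumption 1, the selfish formation game has a mixed equilibrium of every size, and all its mixed equilibria are bounded and swept back. With nearest-neighbor interactions and a single-peaked benefit without upstream influence, selfishness alone produces the echelon order. The same competition stretches the echelon, and for a sharp benefit it removes almost all the savings of a long flock. For the fixed-wing wake, randomization restores the existence of an equilibrium but not the observed spacing.

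The ordering, uniqueness and divergence results are proved only for nearest neighbors, and their extension to two hops remains open. We have also kept the lanes fixed, and we have not shown that any adjustment process reaches these equilibria.

## Appendix: Proof of Lemma 2

*The upstream slope.* Let $x>0$, $\rho=\sqrt{x^2+\eta^2+r_0^2}$ and $\kappa(u,R)=\partial_\eta^2(u^2+\eta^2+R)^{-1/2}$. Then

$$\Pi_{\eta\eta}=\frac x{\rho^3}+\int_x^\infty\kappa(u,R(x))\,du,\qquad|\kappa_R|\le6(u^2+\eta^2+R)^{-5/2}.$$

In particular $F_m\to0$ at $+\infty$, and by (13) also at $-\infty$. Differentiation gives

$$-\partial_x\Pi_{\eta\eta}=\rho^{-3}-3r_0^2\rho^{-5}+E,\tag{16}$$

where $E=\kappa(x,R)-\kappa(x,r_0^2)-\varepsilon\int_x^\infty\kappa_R\,du$. Therefore

$$|E|\le6\varepsilon x\rho^{-5}+6\varepsilon\int_0^\infty(\rho^2+u^2)^{-5/2}du\le10\varepsilon\rho^{-4}.$$

So (16) lies between $0.994\rho^{-3}$ and $1.006\rho^{-3}$ when $\rho\ge1$, and it is at least $\rho^{-3}/2$ when $x\ge0.1$. Since $\langle1\rangle_m=\pi$, integration in $x$ proves (ii).

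Put $h_m=-F_m'$ on $x>0$, and $G_m(t)=F_m(-t)$. By (13),

$$G_m'(t)=h_m(|t|)\quad(t<0),\qquad G_m'(t)=h_m(t)+T_m'(t)\quad(t>0).$$

From (14) and (13), $T_1'\ge-\varepsilon/r_0^2>-0.066$ and $|T_2'|\le6\pi\varepsilon/\beta^4<0.0002$.

*The case $m=2$.* Here $\eta\in[\beta,3\beta]$, so $h_2>0$. For $x\le3$ we have $\rho^2<38$, so $h_2>0.01$. Hence $G_2$ is strictly increasing and positive on $(-\infty,3]$.

*The case $m=1$.* The mean of $\eta^2+r_0^2$ is $\beta^2+(1+a^2)/3+r_0^2<3.73$. By Jensen's inequality, $\langle\rho^{-3}\rangle_1\ge\pi(x^2+3.73)^{-3/2}$. Using the factor $1/2$ on $[0.1,2]$ and the factor $0.994$ on $[2,3]$, we get $h_1>0.068$ on $[0.1,3]$. So $G_1'(t)>0$ whenever $t\le3$ and $|t|\ge0.1$.

For the remaining values of $t$, note that the weight in $\langle\cdot\rangle_1$ equals $\eta$ on $[0,2a]$, and that (16) is positive for $\eta\ge2a$. Hence

$$h_1(x)\ge\Big[-\frac1\rho+\frac{r_0^2}{\rho^3}+\frac{5\varepsilon}{\rho^2}\Big]_{\eta=0}^{\eta=2a}\ge\frac{x^2}{(x^2+r_0^2)^{3/2}}-\frac1{2a}-\frac{5\varepsilon}{r_0^2}.$$

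It follows that $G_1'\ge-1.04$ for all $t\ne0$, and $G_1'\ge0.8/|t|-1.04$ for $|t|\ge0.1$. A unit interval that meets $[-0.1,0.1]$ contains $[0.1,0.5]$ or $[-0.5,-0.1]$. Across it, $G_1$ increases by at least $0.8\ln5-1.04>0$.

Thus $G_1(t+1)>G_1(t)$ for all $t\le2$. Since $G_1\to0$ at $-\infty$, it is positive on $(-\infty,3]$. Assumption 1 follows with $\sigma=1$.

*The remaining bounds.* For $t\ge1$ we have $G_m(t)\ge T_m(t)-1.6/t^2$. By (14), $T_1$ decreases while it is positive and never becomes positive again, and

$$T_1(0)<6.19,\qquad T_1(4)>5.9,\qquad T_1(18)>5.4,\qquad T_1(14000)>0.02.$$

Treating $[2,4]$, $[4,18]$ and $[18,14000]$ separately gives (iii), and (i) for $m=1$.

For $m=2$ and $t\le14000$ we have $R<1.48$, and the integrand in (13) exceeds $0.059$ on $[\beta,3\beta]$. So $T_2>0.18>1.6/t^2$ for $3\le t\le14000$, which completes (i).

Finally, for $t\ge0$ we have $g_m(t)+g_m(-t)=\max\{T_m(t),F_m(t)\}$. This equals $T_m(t)$ for $t\le3$, and $F_m(t)<0.18$ for $t\ge3$. We have $T_1\le T_1(0)<6.19$. For $m=2$, the integrand in (13) is at most $2/\eta^2$, so

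$$T_2\le2\ln\frac{4\beta^2-(1-a)^2}{3\beta^2}<0.57.$$

This proves (iv). ∎
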